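# Soundness of Hybrid Local Causal Pathway Discovery: A Counterexample, a One-Line Repair, and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ODLP of Statnikov et al. (2015) combines observational data with single-variable experiments to find the direct causes and direct effects of a target variable. Their main theorem asserts that ODLP is sound under five assumptions. We show that the theorem is false as stated: on a network with four variables, ODLP reports an indirect cause as direct. We then give a short proof of a corrected theorem. The proof determines the output of ODLP exactly, which yields a necessary and sufficient condition for its soundness. It also shows that inserting one line makes the algorithm sound under the original five assumptions.

**Keywords:** local causal pathway discovery, information equivalence, randomized experiments, soundness, transitive reduction

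## 1. Introduction

Finding the direct causes and effects of a variable is a basic task of causal discovery. It becomes harder when several variables carry the same information about the target, because observation cannot tell them apart. ODLP groups such variables into clusters and uses experiments to resolve each cluster. Theorem 1 of Statnikov et al. (2015), henceforth *the source*, states that ODLP is sound. The accompanying text takes this to mean that the output contains all and only the direct causes and effects.

**That statement cannot be proved at full strength, because both "all" and "only" fail.** The reason is that a causal path from a variable to the target can leave the variable's cluster. This paper proves soundness in two corrected forms: for the original algorithm, in exactly the cases where it holds, and for an amended algorithm, with no added assumption. Both follow from one application of the Markov condition and elementary facts about directed paths.

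Section 2 fixes the definitions and assumptions, and Section 3 reviews ODLP and related work. Section 4 presents the counterexample and the corrected theorem, whose scope is discussed in Section 5. The proof is in Appendix A. Appendix B examines the subroutines used in the observational step.

## 2. Background and Theory

### 2.1 Notation and Key Definitions

The data are generated by a finite causal graph $\mathbb G$ with distribution $\mathbb P$ and target variable $T$. The *causes* and *effects* of $T$ are its proper ancestors and proper descendants. Its *neighbors* are its parents $\mathrm{Pa}(T)$ and its children, and together they form its *local causal pathway*. In a statement $T\perp X\mid\boldsymbol S$, the set $\boldsymbol S$ consists of measured variables other than $T$ and $X$.

**Definition of soundness:** An output is sound if every reported direct cause is a parent of $T$ and every reported direct effect is a child of $T$.

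**Definition of target information equivalence** (Lemeire, 2007): Disjoint sets $\boldsymbol X,\boldsymbol Y$ are equivalent if each is dependent on $T$, while $T\perp\boldsymbol X\mid\boldsymbol Y$ and $T\perp\boldsymbol Y\mid\boldsymbol X$.

We write $X\approx Y$ when $\{X\}$ and $\{Y\}$ are equivalent. The source does not say how equivalences between larger sets enter the clusters. They may be accommodated by enlarging $\approx$ to link the variables involved. Our proof needs only that $\approx$ is determined by the distribution of the measured variables.

### 2.2 Assumptions

The source describes several of its five assumptions in words. We use them in the following precise form.

**(i) Target information equivalence (TIE) near-faithfulness.** A neighbor can be separated from $T$ only through an equivalence. That is, every neighbor $X$ satisfies, for all $\boldsymbol S$,

$$T\perp X\mid\boldsymbol S\quad\Longrightarrow\quad X\approx Y\ \text{ for some }Y\in\boldsymbol S. \tag{1}$$

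**(ii) Causal Markov condition.** Given its parents, each variable is independent of its other non-descendants.

**(iii) Local causal sufficiency.** We need only that the neighbors of $T$ in $\mathbb G$ are measured.

**(iv) Acyclicity.** $\mathbb G$ has no directed cycle.

**(v) Correct statistical decisions.** Independence tests are correct, and the variables found to change when $X$ is manipulated are exactly its proper descendants. The source's proof also reads experiments in this way.

A set is a local causal pathway *consistent with the data* if it is the pathway of $T$ in some network that satisfies (i)–(iv) and has the observed distribution. Let $\boldsymbol V$ be the union of these sets. The *clusters* are the connected components of $\approx$ on $\boldsymbol V$.

## 3. Prior Methods and Results

### 3.1 Algorithm ODLP

Figure 1 restates ODLP with the step numbers of the source.

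> **1–3.** Find the local causal pathways consistent with the data, their union $\boldsymbol V$, and its clusters.
>
> **4–5.** Manipulate $T$. Label *effect* each variable of $\boldsymbol V$ that changes.
>
> **6–7.** While some variable of $\boldsymbol V$ is unlabeled:
> - **a.** If a cluster has exactly one unlabeled variable $X$, and all its other members are labeled *passenger* or *effect*, label $X$ *direct cause*.
> - **b–d.** Otherwise manipulate any unlabeled $X$. If $T$ changes, label $X$ *cause*. If not, give the label *passenger* to $X$ and to every non-effect that changed.
>
> **8.** Consider each $X$ labeled *cause*. Label it *direct cause* if its manipulation changed no member of its cluster that step 6 labeled *cause* or *direct cause*. Otherwise label it *other cause*.
>
> **9–10.** An effect is *open* until it is labeled *direct effect* or *other effect*. While some effect is open:
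> - **a.** If $X$ is open and all remaining effects in its cluster are labeled *other effect*, label $X$ *direct effect*.
> - **b–d.** Otherwise manipulate any open effect not yet manipulated. Label *other effect* each effect in its cluster that changes.
> - **e.** If neither move is available, label all open effects *direct effect*.
>
> **11.** Return the direct causes and direct effects.

**Figure 1:** The algorithm ODLP.

Rule 9.e is a stopping convention that the source omits. In that situation the published loop repeats old experiments forever. Since a repeated experiment changes no label, the convention does not alter the output of any run that terminates.

### 3.2 The Earlier Proof and Related Work

The source's argument, in its Appendix G, is the only earlier proof known to us. It imports the correctness of step 1 from Statnikov et al. (2013), lists seven possible compositions of a cluster, and treats three cases for effects and three for causes. It never justifies step 8, which is where our counterexample arises.

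Ma et al. (2016) evaluate active learning of local pathways empirically. Liu et al. (2026) prove guarantees for local discovery from interventional data, but they assume faithfulness.

Two ideas used below are well known. The first is that ancestor relations determine the transitive reduction of an acyclic graph, but not its remaining edges (Aho et al., 1972). Wagner (2001) and Bello and Honorio (2018) apply this to perturbation experiments, and our repair is a local use of it. The second is to separate $T$ from a non-descendant by conditioning on $\mathrm{Pa}(T)$, a standard step in local learning (Aliferis et al., 2010).

## 4. New Results

### 4.1 A Counterexample

**Proposition 1.** *There is a network satisfying (i)–(v) on which every run of ODLP reports a false direct cause and omits a true one. Moreover, no method that uses only $\mathbb P$ and the lists of variables changed by single-variable manipulations can always return the exact pathway under (i)–(v).*

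**Proof.** Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent standard normal variables, and set

$$A=\varepsilon_1,\qquad B=A,\qquad C=B+\varepsilon_2,\qquad T=2A+C+\varepsilon_3 .$$

The graph is $A\to B\to C\to T$ together with $A\to T$. Assumptions (ii)–(iv) hold by construction. All coefficients are positive, so a manipulation shifts the mean of every descendant, as (v) requires.

The covariance matrix of $(A,C,T)$ and its inverse are

$$\begin{pmatrix}1&1&3\\1&2&4\\3&4&11\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}6&1&-2\\1&2&-1\\-2&-1&1\end{pmatrix}.$$

Neither has a zero entry, so these three variables satisfy no marginal or conditional independence. The only independences between two variables in $\mathbb P$ therefore say that $C$ or $T$ is independent of one of $A,B$ given a set containing the other. All are due to the equivalence of $A$ and $B$. In particular, (1) holds for each of $A,B,C$, which gives (i).

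Form a second network by replacing the last equation with $T=2B+C+\varepsilon_3$. It satisfies (i)–(v) for the same reasons, and it has the same distribution and the same descendant relation. Its pathway is $\{B,C\}$ rather than $\{A,C\}$. This proves the second assertion.

Now run ODLP on the first network. We have $\boldsymbol V=\{A,B,C\}$, with clusters $\{A,B\}$ and $\{C\}$. There are no effects. Step 6 labels $C$ a direct cause and labels both $A$ and $B$ causes. Step 8 rejects $A$, which changes $B$, and accepts $B$, which changes nothing in its cluster. The output is $\{B,C\}$, whereas $\mathrm{Pa}(T)=\{A,C\}$. ∎

The example does not rely on a generous reading of near-faithfulness. The source's own near-faithful network P1000 also builds its clusters from noiseless copies. Its Table B1 gives $X_{26}\perp X_{17}\mid X_{15}$ across the edge $X_{17}\to X_{26}$, just as $C\perp B\mid A$ holds here.

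### 4.2 Algorithm ODLP⁺ and the Corrected Theorem

Let ODLP⁺ be ODLP with one line inserted between steps 7 and 8:

> **7⁺.** Merge all clusters into a single cluster.

**Definition of mediator and proximal variable:** A mediator of $X$ is an interior vertex of a directed path from $X$ to $T$ or from $T$ to $X$. A cause or effect in $\boldsymbol V$ is proximal if its cluster contains none of its mediators.

**Correctness of the algorithms:** The following theorem is proved in Appendix A.

**Theorem 1.** *Assume (i)–(v), and let the choices in steps 6 and 9 be arbitrary.*

*(a) ODLP returns exactly the proximal causes as direct causes and the proximal effects as direct effects. Hence it is sound if and only if*

> *(vi) every cause or effect in $\boldsymbol V$ that is not a neighbor of $T$ has a mediator in its own cluster.*

*(b) ODLP⁺ is sound, whether or not (vi) holds. It returns every neighbor of $T$ that has no mediator.*

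By (a), ODLP returns all and only the neighbors precisely when (vi) holds and no neighbor has a mediator in its own cluster. Both conditions hold in P1000, which explains why the error does not appear there.

**Trace of ODLP⁺:** On either network of Proposition 1, step 8 now sees that $B$ changes the cause $C$, and the output is $\{C\}$. A method that cannot distinguish the two networks cannot return more and be sound on both.

**Experimental cost:** No variable is manipulated twice, so ODLP⁺ keeps the source's worst-case bound of $|\boldsymbol V|+1$ experiments. The savings of step 6 are also kept. However, step 9 may use more experiments than before, and a neighbor with a mediator in another cluster may now be omitted.

## 5. Discussion

Clusters justify the shortcut in step 6.a, because a cluster that contains a non-effect must contain a parent. They do not justify confining the search for mediators to one cluster. Lifting that restriction restores soundness. Proposition 1 shows that exact recovery cannot be restored from the information ODLP uses.

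Theorem 1 takes steps 1–3 to do what they specify, and uses them only through Lemma 1 below. The source implements them with the subroutines TIE\* and iTIE\*. Appendix B proves Lemma 1 directly for their pseudo-code when equivalences are between single variables and persist under conditioning. For more general equivalences, the theorem covers step 1 as specified, and we make no claim that these subroutines implement it.

## Appendix A. Proof of Correctness

**Lemma 1.** *The set $\boldsymbol V$ contains every neighbor of $T$. Every cluster that contains a non-effect contains a parent of $T$.*

**Proof.** The true pathway is consistent with the data, which gives the first claim. Let $X\in\boldsymbol V$ be neither an effect nor a parent. It is a neighbor of $T$ in some network that satisfies (i) and has the observed distribution, so it satisfies (1). By (ii), $T\perp X\mid\mathrm{Pa}(T)$, and by (iii) the parents are measured. Thus $X\approx Y$ for some parent $Y$, which lies in $\boldsymbol V$ and hence in the cluster of $X$. ∎

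**Proof of Theorem 1.** Each pass through a loop settles a label or manipulates a new variable, so both algorithms terminate. By (v), step 5 labels exactly the effects in $\boldsymbol V$. In the next two paragraphs, "proximal" refers to the clusters in force at the step concerned.

*Identification of causes.* No cause is labeled *effect*, by acyclicity. No cause is labeled *passenger*, because if $X$ is not an ancestor of $T$, then neither is any descendant of $X$. So when step 6.a applies to $X$, no other member of its cluster is a cause. By Lemma 1, $X$ is then a parent, and it is proximal because its mediators are causes. The remaining causes in $\boldsymbol V$ are exactly the variables labeled *cause*. The mediators of a cause are the causes that its manipulation changes, so step 8 accepts exactly the proximal ones.

*Identification of effects.* Step 9.d labels $X$ *other effect* exactly when a mediator in its cluster is manipulated, and this label is never replaced. Every proximal effect therefore ends as a direct effect. Suppose that an effect $X$ is not proximal, and let $Y$ be the first, in a topological order, of the mediators in its cluster. Every mediator of $Y$ is an earlier mediator of $X$, so $Y$ is proximal and is at some point labeled *direct effect*. If this happens in 9.a, then $X$ is already labeled *other effect*. If it happens in 9.e, then $Y$ has been manipulated, with the same consequence. Thus step 9 accepts exactly the proximal effects.

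This proves (a). For (b), the variables accepted in 6.a are parents. The other accepted variables are exactly the remaining causes and effects in $\boldsymbol V$ that have no mediator in $\boldsymbol V$. A cause that is not a parent has a parent of $T$ as a mediator, and an effect that is not a child has a child of $T$ as a mediator. These mediators lie in $\boldsymbol V$ by Lemma 1, so no such variable is accepted. A neighbor with no mediator lies in $\boldsymbol V$ and is accepted. ∎

## Appendix B. The Subroutines TIE\* and iTIE\*

We verify Lemma 1 when $\boldsymbol V$ is the union of the sets output by the pseudo-code in Figure F2 or F3 of the source. Here $\approx$ is equivalence of single variables. In addition to (i)–(v), suppose that the measured variables other than $T$ fall into classes with two properties:

- **(E1)** $T\perp X\mid\boldsymbol S$ whenever $\boldsymbol S$ meets the class of $X$.
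- **(E2)** If $\{X\}$ is equivalent to $\boldsymbol Z$, then $\boldsymbol Z$ meets the class of $X$.

By (E1), the conditional law of $T$ given $\boldsymbol S$ is unchanged when $\boldsymbol S$ is enlarged to the union of the classes it meets. Hence the truth of $T\perp X\mid\boldsymbol S$ depends only on the class of $X$ and the classes met by $\boldsymbol S$. We call this *substitution*.

Two variables dependent on $T$ satisfy $X\approx Y$ exactly when they share a class. Call a class *adjacent* if it contains a neighbor. By (1) and substitution, a member of an adjacent class can be separated from $T$ only by a set that meets its class.

**The common core.** Both subroutines build a set $\boldsymbol M$, initially empty. A forward pass adds each $X$ unless a subset of $\boldsymbol M$ separates it from $T$. A backward pass then deletes each $X$ that a subset of $\boldsymbol M\setminus\{X\}$ separates from $T$. By (E1), $\boldsymbol M$ never holds two members of one class. So the first member examined from each adjacent class enters $\boldsymbol M$ and stays. We also have:

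> (∗) If the final $\boldsymbol M$ meets every adjacent class, then each class that meets $\boldsymbol M$ and contains a non-effect contains a parent.

Indeed, suppose that such a class contains a non-effect $X$ and no parent. Substitution in $T\perp X\mid\mathrm{Pa}(T)$ shows that the representatives of the parents in $\boldsymbol M$ separate the representative of $X$ from $T$. The backward pass would have deleted it.

**iTIE\*.** The forward pass also records each refused variable that is equivalent to a subset of $\boldsymbol M$. The outputs are the final $\boldsymbol M$ and the sets obtained by exchanging its subsets for recorded equivalents. Every later member of an adjacent class is equivalent to the first, so $\boldsymbol V$ contains all adjacent classes. By (E2), every variable of $\boldsymbol V$ lies in a class that meets $\boldsymbol M$. Lemma 1 now follows from (∗).

**TIE\*.** After outputting $\boldsymbol M$, this subroutine reruns the core with each subset $\boldsymbol D$ of the variables output so far removed. It outputs the result $\boldsymbol M'$ if $T\perp\boldsymbol M\setminus\boldsymbol M'\mid\boldsymbol M'$. Otherwise it skips all supersets of $\boldsymbol D$. We assume that each pass visits the classes in a fixed order. Ranking by mutual information with $T$, with ties between classes broken consistently, has this property.

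The acceptance test forces every output to meet every adjacent class, so (∗) applies to each output. If $\boldsymbol D$ is a proper subset of one class, the rerun selects the same classes as $\boldsymbol M$, by substitution, and is accepted. If an adjacent class $\boldsymbol K$ were not contained in $\boldsymbol V$, then $\boldsymbol D=\boldsymbol K\cap\boldsymbol V$ would be tried, and a member of $\boldsymbol K\setminus\boldsymbol V$ would be output. This contradiction completes the proof of Lemma 1.

Theorem 1 therefore holds with either subroutine in this setting. The counterexample also persists, since its classes $\{A,B\}$ and $\{C\}$ satisfy (E1) and (E2) and are both adjacent.

**A second failure of the original algorithm.** Forward-backward searches of this kind are known to retain some non-adjacent descendants (Tsamardinos et al., 2006; Peña et al., 2007). Take a distribution faithful to the graph with edges $T\to X\to Y$ and $X\leftarrow U\to Y$. The variable $U$ is refused because $T\perp U$, and neither $\emptyset$ nor $\{X\}$ separates $Y$ from $T$. So iTIE\* as printed returns $\{X,Y\}$, with singleton clusters, and ODLP reports $Y$ as a direct effect even under full faithfulness. ODLP⁺ correctly returns $\{X\}$.
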